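# The Planar Generalized Knapsack Problem with Unary Weights Is Not Polynomial under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized knapsack problem asks for a longest sum of vectors under one weight constraint. Let $N$ be the input length when the weights and the capacity are written in unary and the vectors in binary. In dimension one the problem is polynomial in $N$. We prove that, under the Exponential Time Hypothesis, it is not polynomial in dimension two. Under the same hypothesis we find the exponent up to a constant factor: in each fixed dimension at least two, if at most $m$ items fit in the knapsack and $m$ is large, the time required is $N^{\Theta(\log m)}$. Without any hypothesis, this is also the largest number of half-spaces in the reverse convex dual problem.

**Key words:** Anticonvex program, Convex maximization, Dimension reduction, Exponential Time Hypothesis, Knapsack problem, Nonconvex duality

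## 1. Introduction

This paper is about the pair of programs

$$(\mathcal K)\quad \text{maximize } \|v\| \ :\ v\in Q,$$
$$(\mathcal K^\wedge)\quad \text{minimize } \|z\| \ :\ z\in\mathbb R^d\setminus Q^\wedge,$$

where the norm is Euclidean and

$$Q:=\operatorname{conv}\Big\{\sum_{j=1}^n x_ja_j:\ x\in\{0,1\}^n,\ \sum_{j=1}^n w_jx_j\le W\Big\},\qquad Q^\wedge:=\{z:\ \langle v,z\rangle<1\ \ \forall v\in Q\}.$$

The vectors $a_j$ belong to $\mathbb Z^d$. The weights $w_j$ and the capacity $W$ are positive integers. The first program is the generalized knapsack problem of Burkard, Oettli and Thach [2]. The second is its dual in Penot's theory of anticonvex programs [14, Example 6.5]. Much of the appeal of this duality is that $d$ variables replace $n$. One would like to know whether, for fixed $d$, the problem is then as tractable as the ordinary knapsack problem.

Throughout, $N$ is the input length with $w_j$ and $W$ in unary and $a_j$ in binary. An instance has *order* $m$ if no feasible selection contains more than $m$ items. Logarithms are to base 2. ETH denotes the Exponential Time Hypothesis, according to which, for some $\varepsilon>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\varepsilon\nu})$.

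For $d=1$, dynamic programming solves $(\mathcal K)$ in time polynomial in $N$. We show that under ETH this fails for $d=2$. More precisely:

- For fixed $d$, instances of order $m\ge2$ can be solved in time $N^{O(\log m)}$.
- Under ETH, there is $\gamma>0$ such that, for every large $m$, planar instances of order $m$ cannot be solved in time $O(N^{\gamma\log m})$. If the order is unrestricted, they cannot be solved in time $O(N^{\gamma\log\log\log N})$.
- Unconditionally, for every large $m$, the polygon excluded in $(\mathcal K^\wedge)$ can have $N^{\Omega(\log m)}$ sides for instances of order $m$.

Some neighbouring cases are known. For fixed $d$, the problem is polynomial when the weights are equal [12], and also, by dynamic programming, when the vectors are written in unary. In general a knapsack problem is a path problem in an acyclic graph of size polynomial in $N$. Gusfield's halving argument [6] therefore bounds the number of vertices of a planar $Q$ by $N^{O(\log N)}$. This argument is applied to quasiconvex maximization in [11], and our upper bound is an adaptation of it. For arbitrary acyclic graphs, Gusfield's bound is attained by the constructions of Carstensen [3] and Mulmuley and Shah [10]; see also [7]. Those constructions use arc lengths that depend on the current state. They do not carry over to a knapsack, where the vector of an item is independent of the weight already packed.

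Our lower bounds rest on a way of using the same equation many times. We distribute copies of a message of about $\log m\log N$ bits among $m$ classes of items. The weight constraint can compare only $O(\log N)$ bits. Nevertheless, with the help of one concave square in the objective, it can force all the copies to agree.

Three ingredients of the construction come from elsewhere. Rapidly decreasing scales are used in [3], and against a single concave square by Pardalos and Vavasis [13]. Multiplication by evaluation and interpolation is due to Toom [15], and is used for distributed data in [1]. Our indexing by words resembles that of array codes for distributed storage [16].

Section 2 gives the upper bound. Section 3 describes a system of equations, and Section 4 attaches an objective to it. These results are combined in Section 5. Related problems are treated in Section 6.

## 2. The dual polyhedron

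We first record how the dual problem splits into convex ones, as in [14, Example 6.1].

**PROPOSITION 2.1.** *Suppose $Q\ne\{0\}$. The feasible set of $(\mathcal K^\wedge)$ is the union of the half-spaces $\{z:\langle v,z\rangle\ge1\}$, where $v$ runs over the nonzero vertices of $Q$. None of them can be omitted. The values of $(\mathcal K)$ and $(\mathcal K^\wedge)$ are reciprocal.*

*Proof.* A linear form attains its maximum on $Q$ at a vertex, which gives the union. A nonzero vertex $v$ is the only maximizer on $Q$ of some form $z$. Since $0\in Q$, we may scale $z$ so that $\langle v,z\rangle=1$, and then $z$ lies in no other half-space of the family. Finally, the half-space of $v$ is at distance $1/\|v\|$ from the origin. □

**PROPOSITION 2.2.** *For an instance of order $m\ge2$, the polytope $Q$ has $N^{O(d\log m)}$ vertices. They can be listed, with a selection for each, in time $N^{O(d\log m)}$.*

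*Proof.* For $0\le i\le j\le n$ and $0\le s\le W$, let $S_\ell(i,j,s)$ be the set of sums of at most $2^\ell$ of the items $i+1,\dots,j$ with total weight at most $s$. Splitting a selection at a suitable index gives

$$S_{\ell+1}(i,j,s)=\bigcup_{i\le h\le j,\ 0\le s'\le s}\big(S_\ell(i,h,s')+S_\ell(h,j,s-s')\big).$$

We construct disjoint open polyhedral cones, with dense union, on each of which the support functions of all the sets $S_\ell(i,j,s)$ are linear.

Suppose this has been done for $\ell$. On one cone, each of the at most $N^3$ support functions with index $\ell+1$ is a maximum of at most $N^2$ known linear forms. Cut the cone by the at most $N^7$ hyperplanes on which two distinct competing forms agree. This produces at most $N^{8d}$ cones. They can be listed by inserting the hyperplanes one at a time and solving linear programs of polynomial size. The case $\ell=0$ is obtained in the same way, starting from $\mathbb R^d$.

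For $\ell=\lceil\log m\rceil$ one has $Q=\operatorname{conv}S_\ell(0,n,W)$. Each vertex of $Q$ is the only maximizer for a nonempty open set of forms, so it is found on one of the cones. □

## 3. A system with few equations

In this section and the next, the constants implied by $O(\cdot)$ are absolute. Fix $k\ge1$ and define

$$\theta_g:=1+\sum_{g<h\le k}\lambda_h\quad(0\le g\le k),\qquad \lambda_g:=1+\sum_{g\le g'\le h\le k}\theta_h\quad(1\le g\le k),\tag{3.1}$$

the last sum being over pairs $(g',h)$. These integers are computed in the order $\theta_k,\lambda_k,\theta_{k-1},\dots,\lambda_1,\theta_0$. With $\lambda_{k+1}:=1$ they satisfy

$$\theta_{g-1}=\theta_g+\lambda_g,\qquad \lambda_g=\lambda_{g+1}+\theta_g+\dots+\theta_k,\qquad \lambda_{g+1}\le\theta_g.$$

Hence $\theta_{g-1}\ge2\theta_g$, and then $\theta_{g-1}\le4\theta_g$. Put

$$p:=\theta_0,\qquad q:=4p,\qquad m:=q^2,\qquad \rho:=q^p,\qquad n_g:=q^{\theta_g}.$$

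We have $\max(3,k)\le p\le4^k$, so that

$$m\le16^{k+1},\qquad m\le\rho,\qquad \log\log\rho=O(k).\tag{3.2}$$

Fix also an integer $D\ge\rho^\rho$. In particular, $D$ is at least $2m$, $k^2m$ and $9^{k^2}$.

*Agents.* Words are taken over the alphabet $\{0,\dots,q-1\}$. A word of length $\theta_h$ is identified with the integer in $[0,n_h)$ that it represents in base $q$. An *agent* is an ordered pair $\alpha=(i,j)$ of letters, so there are $m$ agents. It *meets* a word if $i$ or $j$ occurs in that word. Each agent will become a class of items.

*Messages.* For $1\le g\le k$, a *block of generation* $g$ is a word $\xi$ of length $p-\theta_g=\lambda_1+\dots+\lambda_g$. Its *label* consists of its last $\lambda_g$ letters. A *message* $\mu$ assigns to each block $\xi$ of generation $g$ a polynomial $\mu_\xi$ of degree less than $n_g/2$. Its coefficients, called *digits*, belong to $\{0,\dots,D-1\}$. Each generation has $\rho/2$ digits, so there are $D^{k\rho/2}$ messages.

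For a block $\xi$ of generation $g$ and for $g\le h\le k$, write

$$\mu_\xi(T)=\sum_{0\le l<n_g/n_h}T^{ln_h/2}\mu_{\xi,h,l}(T),\qquad \deg\mu_{\xi,h,l}<n_h/2.\tag{3.3}$$

We call $P=(\xi,h,l)$ a *piece of type* $(g,h)$ of the block $\xi$. There are $q^{p-\theta_h}$ pieces of this type.

*Steps and variables.* The variables are integers and are introduced in steps of two kinds.

- There is a *block step* for each block $\xi$. Every agent $\alpha$ meeting the label of $\xi$ receives the coefficients of a polynomial $e_{\xi,\alpha}$, with the same bounds on degree and coefficients as $\mu_\xi$. Its intended value is $\mu_\xi$.
- There is a *value step* for each pair $(P,\eta)$, where $P$ has type $(g,h)$ and $\eta$ is a word of length $\theta_h$. Every agent $\alpha$ meeting $\eta$ receives a variable $u_{P,\eta,\alpha}\in[0,D^2)$. Its intended value is $\mu_P(\eta)$.

The steps are numbered $1,\dots,J$, with the generations in increasing order. Within generation $g$ we first take the blocks one after another, each followed immediately by the value steps of its unique piece of type $(g,g)$. Then come the value steps of types $(g,g+1),\dots,(g,k)$, in this order. Note that $J\le2k^2\rho$.

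*Cells.* There are two registers, each with one *cell* for every word of length $p$. The *keeper* of a cell with last letter $i$ is the agent $(i,i)$.

A block step $\xi$ uses all the cells $\xi\eta$ of the first register. Each of its agents $\alpha$ contributes $e_{\xi,\alpha}(\eta)$ to the cell $\xi\eta$.

In the second register, use (3.1) to divide the last $\lambda_1$ positions into fields, followed by one final position. There is one field of length $\theta_h$ for each type $(g,h)$, and the fields are arranged in lexicographic order of types. For a given type, write a cell as $\beta\eta\zeta$, where $\eta$ fills the field of that type. Then $1\le|\zeta|<\lambda_g$.

Choose a bijection $P\mapsto(\beta_P,\zeta_P)$ from the pieces of type $(g,h)$ to the pairs $(\beta,\zeta)$ such that

$$\zeta_P\ \text{is a suffix of the label of the block of }P.\tag{3.4}$$

Such a bijection exists: both sets have $q^{p-\theta_h}$ elements, and all suffixes of length $|\zeta|$ occur for equally many pieces. The value step $(P,\eta)$ uses the single cell $\beta_P\eta\zeta_P$. Each of its agents $\alpha$ contributes $u_{P,\eta,\alpha}$ to that cell.

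*Equations.* Let $L_{\kappa,\tau,\alpha}$ be the contribution of agent $\alpha$ to cell $\kappa$ at step $\tau$, taken to be zero if there is none. The keeper of $\kappa$ receives one more variable $s_\kappa\in[0,D^3)$, which belongs to no step.

**DEFINITION 1.** An assignment of all the variables is *balanced* if

$$\sum_{\tau,\alpha}L_{\kappa,\tau,\alpha}=s_\kappa\quad\text{for each of the }2\rho\text{ cells }\kappa.\tag{3.5}$$

It is *faithful before* $\tau$ if, for some message $\mu$, the variables of all steps preceding $\tau$ have their intended values. It is *faithful* if it is faithful before $J+1$.

**LEMMA 3.1.** *Each agent has at most $\rho$ variables. Each message comes from exactly one faithful balanced assignment.*

*Proof.* An agent meets at most a fraction $2r/q$ of the words of length $r$. Its number of variables is therefore at most

$$\sum_g\frac{2\lambda_g}{q}\,\frac\rho2+\sum_{g\le h}\frac{2\theta_h}{q}\,\rho+\frac{2\rho}{q}=\frac\rho q\big((p-1)+2(\lambda_1-1)+2\big)\le\rho.$$

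All the polynomial values $\mu_P(\eta)$ and $e_{\xi,\alpha}(\eta)$ are nonnegative and less than $D\rho^\rho\le D^2$. At most $k^2$ steps use a given cell, so the left side of (3.5) is less than $k^2mD^2\le D^3$. Thus the intended values and the resulting $s_\kappa$ lie in their ranges. □

The arrangement of the cells was chosen for the following properties.

**LEMMA 3.2.**

*(a) For any two blocks, some agent meets both labels.*

*(b) If the block step $\xi$ uses the cell $\xi\eta$, then the keeper of this cell and every agent contributing to it at a later step meet $\eta$.*

*(c) If the value step $(P,\eta)$ uses a cell, then the keeper of this cell and every agent contributing to it at a later step meet the label of the block of $P$.*

*Proof.* For (a), take one letter from each label.

For (b), the steps using the cell are the blocks that are prefixes of $\xi\eta$, one in each generation. The label of each later one lies inside $\eta$. So does the last letter of the cell.

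For (c), exactly one value step of each type uses the cell, and these steps occur in lexicographic order of types. A later contributor thus meets a later field, which lies inside $\zeta_P$. The keeper also meets $\zeta_P$. The assertion follows from (3.4). □

## 4. Agreement through one square

Call a function of the variables *separable* if it is a sum of $m$ functions, each depending on the variables of one agent. We represent it by one table for each agent. By Lemma 3.1, a table has at most $D^{3\rho}$ entries.

A function is *available at* $\tau$ if it coincides with a separable function on the balanced assignments that are faithful before $\tau$. On these assignments the digits of the blocks preceding $\tau$ are well defined; we call them the *past digits*. By Lemma 3.2(a),

$$\text{every sum of functions of two past digits is available at }\tau.\tag{4.1}$$

An agent $\alpha$ *knows* a linear form $\varphi$ in the past digits if, on these assignments, $\varphi$ equals a function $\varphi_\alpha$ of the variables that $\alpha$ received before $\tau$.

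The next lemma is what allows a cell to be used repeatedly.

**LEMMA 4.1.** *Let step $\tau$ use the cell $\kappa$, and let $\varphi$ be a linear form in the past digits. Suppose that $\varphi$ is known to the keeper of $\kappa$ and to every agent contributing to $\kappa$ after $\tau$. Then $\varphi\sum_\alpha L_{\kappa,\tau,\alpha}$ is available at $\tau$.*

*Proof.* Let $\alpha_0$ be the keeper. On a balanced assignment faithful before $\tau$,

$$\varphi\sum_\alpha L_{\kappa,\tau,\alpha}=\varphi_{\alpha_0}s_\kappa-\sum_{\sigma>\tau}\sum_\alpha\varphi_\alpha L_{\kappa,\sigma,\alpha}-\varphi\sum_{\sigma<\tau}\sum_\alpha L_{\kappa,\sigma,\alpha}.$$

This holds whatever the values of the variables of step $\tau$ and of later steps. The first two terms on the right are separable. The last is a quadratic form in the past digits, to which (4.1) applies. □

For a block step $\xi$, let $E_\xi$ and $S_\xi$ be the averages of $e_{\xi,\alpha}(D)$ and of $e_{\xi,\alpha}(D)^2$ over the agents of that step. Both are separable.

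**LEMMA 4.2.**

*(a) At a value step $(P,\eta)$, the function $\sum_\alpha(u_{P,\eta,\alpha}-\mu_P(\eta))^2$ is available.*

*(b) At a block step $\xi$, the function $E_{\xi'}E_\xi$ is available for every earlier block $\xi'$.*

*Proof.* (a) The block of $P$ precedes this step, so every agent meeting its label knows $\mu_P(\eta)$. By Lemmas 3.2(c) and 4.1, the function $\mu_P(\eta)\sum_\alpha u_{P,\eta,\alpha}$ is available. The other terms obtained by expanding the squares are separable or are covered by (4.1).

(b) Let $g'\le g$ be the generations of $\xi'$ and $\xi$. On the assignments under consideration, $E_{\xi'}=\mu_{\xi'}(D)$. By (3.3), it suffices to treat $\mu_P(D)\sum_\alpha e_{\xi,\alpha}(D)$ for a piece $P$ of $\xi'$ of type $(g',g)$.

Each product $\mu_Pe_{\xi,\alpha}$ has degree less than $n_g$. If $\Lambda_\eta$ are the Lagrange polynomials for the nodes $0,\dots,n_g-1$, then

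$$\mu_P(D)\sum_\alpha e_{\xi,\alpha}(D)=\sum_\eta\Lambda_\eta(D)\,\mu_P(\eta)\sum_\alpha e_{\xi,\alpha}(\eta).$$

The last inner sum is the total contribution of step $\xi$ to the cell $\xi\eta$. The value step $(P,\eta)$ precedes $\xi$, including when $g'=g$. Hence every agent meeting $\eta$ knows $\mu_P(\eta)$. By Lemmas 3.2(b) and 4.1, each term of the sum over $\eta$ is available. □

**PROPOSITION 4.3.** *Let $\psi(\mu)$ be a sum, over the pairs of digits, of functions of these two digits, given by tables with values in $\{0,\dots,D\}$. In time $D^{O(\rho)}$ one can compute separable functions $t$ and $c$, with integer tables, such that:*

*(a) $c\ge t^2$ on every balanced assignment;*

*(b) a balanced assignment satisfies $c=t^2$ if and only if it is faithful and its message satisfies $\psi(\mu)=0$;*

*(c) distinct faithful balanced assignments have distinct values of $t$.*

*Proof.* For a value step $\tau$, let $f_\tau$ be the separable function supplied by Lemma 4.2(a). For block steps $\sigma<\tau$, let $f_{\sigma\tau}$ be the one supplied by Lemma 4.2(b). By (4.1), there is a separable $f_{J+1}$ equal to $\psi$ on faithful balanced assignments.

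Compute from their tables an integer $B\ge D^\rho$ that bounds the absolute values of all these functions on all assignments. Then $B$ also bounds $S_\tau$, $E_\tau$ and $E_\sigma E_\tau$. Put $\delta_\tau:=(20Bm^2)^{-3^\tau}$, so that

$$\sum_\sigma\delta_\sigma\le1,\qquad \sum_{\sigma>\tau}\delta_\sigma\le2\delta_\tau^3.$$

Let $\mathcal B$ be the set of block steps, and let $\mathcal V$ consist of the value steps and the index $J+1$. Define the separable functions

$$t:=\sum_{\tau\in\mathcal B}\delta_\tau E_\tau,\qquad c:=\sum_{\tau\in\mathcal V}\delta_\tau f_\tau+\sum_{\tau\in\mathcal B}\Big(\delta_\tau^2S_\tau+2\delta_\tau\sum_{\sigma\in\mathcal B,\ \sigma<\tau}\delta_\sigma f_{\sigma\tau}\Big).$$

Then $c-t^2=\sum_{\tau=1}^{J+1}G_\tau$, where $G_\tau:=\delta_\tau f_\tau$ for $\tau\in\mathcal V$ and

$$G_\tau:=\delta_\tau^2(S_\tau-E_\tau^2)+2\delta_\tau\sum_{\sigma\in\mathcal B,\ \sigma<\tau}\delta_\sigma(f_{\sigma\tau}-E_\sigma E_\tau)\qquad(\tau\in\mathcal B).$$

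On every assignment, $|G_\tau|\le5B\delta_\tau$.

Consider a balanced assignment faithful before some $\tau\le J$. If $\tau$ is a value step, $G_\tau$ is $\delta_\tau$ times the sum of squares in Lemma 4.2(a). If $\tau$ is a block step with $r\le m$ agents, Lemma 4.2(b) gives

$$G_\tau=\delta_\tau^2(S_\tau-E_\tau^2)=\frac{\delta_\tau^2}{r^2}\sum_{\{\alpha,\alpha'\}}\big(e_{\tau,\alpha}(D)-e_{\tau,\alpha'}(D)\big)^2.$$

A polynomial with coefficients in $\{0,\dots,D-1\}$ is determined by its value at $D$, and no earlier step involves this block. In both cases, therefore, $G_\tau=0$ if the assignment is faithful before $\tau+1$, and $G_\tau\ge\delta_\tau^2/m^2$ otherwise.

It follows that a faithful balanced assignment has $c-t^2=\delta_{J+1}\psi(\mu)$. For any other balanced assignment, let $\tau$ be the first step at which faithfulness fails. Then

$$c-t^2\ge\delta_\tau^2/m^2-10B\delta_\tau^3>0.$$

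This proves (a) and (b). If two messages first differ at block $\tau$, their values of $t$ differ by at least $\delta_\tau-2B\delta_\tau^3>0$. This proves (c).

The proofs of Lemmas 4.1 and 4.2 give explicit formulas with $\rho^{O(1)}$ terms. Since $3^J\le D^\rho$, all table entries have binary length $D^{O(\rho)}$ and can be computed in time $D^{O(\rho)}$. Finally, multiply $t$ by a common denominator of all the entries and $c$ by its square. □

## 5. Combination of the two bounds

We now merge the equations into one weight constraint and replace the parabola $c=t^2$ by a large circle.

**PROPOSITION 5.1.** *Let $k$, $D$ and $\psi$ be as in Sections 3 and 4. In time $D^{O(\rho)}$ one can construct an integer $R$ and a planar instance of order $m$, with $N\le D^{O(\rho)}$, such that:*

*(a) the value of $(\mathcal K)$ is at least $R$ if and only if $\psi$ vanishes at some message;*

*(b) if $\psi=0$, the polygon $Q$ has at least $D^{k\rho/2}$ vertices.*

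*Proof.* Create one item $j$ for each agent and each choice of values for its variables. There are at most $mD^{3\rho}$ items. Let $t_j$ and $c_j$ be the corresponding table entries from Proposition 4.3.

The weight $w_j$ is written in base $b:=2mD^3\le D^4$, with the following places.

- There is one place for each cell $\kappa$. It holds the total contribution of the agent to $\kappa$, increased by $D^3-1-s_\kappa$ if the agent is the keeper.
- There is one place for each agent. It holds 1 for the agent of the item and 0 for the others.
- There is one leading place, which holds 1.

The capacity $W$ has $D^3-1$ in each place of the first kind, 1 in each place of the second kind, and $m$ in the leading place. Thus

$$w_j\ge b^{2\rho+m},\qquad W<(m+1)b^{2\rho+m}\le D^{O(\rho)}.$$

A feasible selection has at most $m$ items. Every place of a weight holds less than $2D^3$, so adding its weights causes no carry. Consequently, the selections of weight exactly $W$ are those that contain one item of each agent and define a balanced assignment.

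Put $H:=m\max_j\max(|t_j|,|c_j|,1)$ and

$$M:=2W(H+1)^2,\qquad R:=MW,\qquad a_j:=\big(Mw_j-c_j,\ \sqrt{2R}\,t_j\big).$$

The number $\sqrt{2R}=2W(H+1)$ is an integer, and the first coordinate of each $a_j$ is positive.

Take a feasible selection, and let $w,t,c,v$ be the sums of its $w_j,t_j,c_j,a_j$. Then $|t|,|c|\le H$. With $\Delta:=R-v_1=M(W-w)+c$ we have

$$\|v\|^2-R^2=\Delta^2-2R(\Delta-t^2).\tag{5.1}$$

If $w<W$, then $2H^2<M-H\le\Delta\le R$. In this case (5.1) is at most $R(2H^2-\Delta)$, which is negative.

If $w=W$, then $\Delta=c$ and $\Delta^2<2R$, while $c-t^2$ is a nonnegative integer. In this case (5.1) is nonnegative exactly when $c=t^2$. Proposition 4.3(b) now gives (a).

In both cases $\Delta\ge t^2$. Hence $Q$ lies in the region $v_1+v_2^2/(2R)\le R$, all of whose boundary points are extreme. If $\psi=0$, Proposition 4.3 provides $D^{k\rho/2}$ distinct points of $Q$ on this boundary. They are vertices of $Q$. □

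We use ETH only through the following consequence of [8]: there is $\varepsilon>0$ such that 3-colourability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\varepsilon\nu})$.

**THEOREM 5.2.** *Let the weights and the capacity be written in unary and the vectors in binary.*

*(a) For instances of order $m\ge2$, the polytope $Q$ has $N^{O(d\log m)}$ vertices, and $(\mathcal K)$ and $(\mathcal K^\wedge)$ can be solved in time $N^{O(d\log m)}$.*

*(b) There is $\gamma_0>0$ such that, for every $m\ge2^{16}$, there are planar instances of order $m$, with $N$ arbitrarily large, for which $Q$ has at least $N^{\gamma_0\log m}$ vertices.*

*(c) Assume ETH. There are $\gamma>0$ and $m_0$ such that, for every $m\ge m_0$, no algorithm solves $(\mathcal K)$ or $(\mathcal K^\wedge)$ on all planar instances of order $m$ in time $O(N^{\gamma\log m})$. Moreover, no algorithm solves either problem on all planar instances in time $O(N^{\gamma\log\log\log N})$.*

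*Proof.* Assertion (a) follows from Propositions 2.1 and 2.2.

Given $m\ge2^{16}$, take $k:=\lfloor\frac14\log m\rfloor-1\ge\frac18\log m$. By (3.2), the construction has at most $m$ agents, so its instances have order $m$. Proposition 5.1(b), with $D$ tending to infinity, gives (b).

For (c), Proposition 2.1 shows that it is enough to consider $(\mathcal K)$. Take a graph with $\nu\ge k\rho^3$ vertices, and put

$$r:=\lceil2\nu/(k\rho)\rceil,\qquad D:=3^r.$$

Then $r\ge2\rho^2$, so $D\ge\rho^\rho$. Also $D^\rho=2^{O(\nu/k)}$.

Let each of the $k\rho/2$ digits encode the colours of at most $r$ vertices, and let $\psi$ count the monochromatic edges. This is a sum of functions of two digits, with values at most $r^2\le D$. Proposition 5.1 thus reduces 3-colourability to a planar instance. Its size and construction time are at most $2^{C\nu/k}$, where $C$ is an absolute constant.

Choose $m_0$ so that $k\ge C/\varepsilon$ whenever $m\ge m_0$. An algorithm with running time $O(N^{\gamma\log m})$ would decide 3-colourability in time $O(2^{\varepsilon\nu}+2^{8C\gamma\nu})$. This is impossible when $\gamma\le\varepsilon/(8C)$.

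For the last assertion, let $k$ instead be the largest integer with $k\rho^3\le\nu$. By (3.2), $k=\Omega(\log\log\nu)$. The reduction then takes time $2^{o(\nu)}$, and

$$\log N\cdot\log\log\log N\le\frac{C\nu}{k}\log\log(C\nu)=O(\nu).$$

A running time $O(N^{\gamma\log\log\log N})$ again contradicts ETH if $\gamma$ is small enough. □

The lower bounds extend to every $d\ge2$ by appending zero coordinates. By Proposition 2.1, assertions (a) and (b) also bound the number of half-spaces in the dual problem, up to the vertex $0$.

## 6. Comparisons and applications

**EXAMPLE 6.1.** Suppose that items may be repeated, so that $x\in\mathbb Z_+^n$. The proof of Proposition 5.1 is unchanged if items are counted with multiplicity. The lower bounds therefore persist.

Here the upper bound improves, by an argument going back to Gomory [5]. Every vertex of $Q$ is the image of a vertex $x$ of the convex hull of the feasible set. If two distinct subsets $I,I'$ of the support of $x$ had equal weight, both points $x\pm(\mathbf 1_I-\mathbf 1_{I'})$ would be feasible, which is impossible. The support thus has at most $\log(W+1)$ elements.

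In Proposition 2.2, let $S_\ell$ now count distinct items, so that $S_0$ consists of multiples of single items. We obtain an algorithm with running time $N^{O(d\log\log N)}$. Under ETH, for fixed $d\ge2$, the best exponent for this problem lies between constant multiples of $\log\log\log N$ and $\log\log N$.

**EXAMPLE 6.2.** The mean-risk knapsack problem maximizes

$$\sum_jp_jx_j-\Big(\sum_j\sigma_jx_j\Big)^{1/2}$$

under the weight constraint, where the positive integers $p_j$ and $\sigma_j$ are written in binary. The objective is a convex function of two linear forms, so Proposition 2.2 solves instances of order $m$ in time $N^{O(\log m)}$.

The bounds of Theorem 5.2(c) hold for this problem too. In the proof of Proposition 5.1, take $S:=3H$ and

$$p_j:=4mHw_j+t_j+S,\qquad \sigma_j:=c_j+2mSt_j+mS^2.$$

A selection of weight less than $W$ has value less than $4mHW$. A selection of weight $W$ has value

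$$4mHW+(t+mS)-\sqrt{(t+mS)^2+c-t^2},$$

which reaches $4mHW$ exactly when $c=t^2$.

**EXAMPLE 6.3.** The construction has a by-product for Newton polygons. Take $\psi=0$, and for each agent put

$$F_\alpha(X,Y,Z):=\sum_jX^{t_j+H}Y^{c_j+H}Z^{w_j},$$

the sum being over its items. By Proposition 4.3, the coefficient of $Z^W$ in $\prod_\alpha F_\alpha$ has a Newton polygon with at least $D^{k\rho/2}$ vertices. Interpolation in $Z$ expresses this coefficient as a sum of $K=mW+1$ products of $m$ polynomials, each having at most $n$ monomials. The number of vertices is $(Kn)^{\Omega(\log m)}$. This excludes the bound polynomial in $Kmn$ conjectured in [9], but not a quasi-polynomial one.

Two limitations should be noted. Our exponent is tight as a function of the order $m$, but we have not determined it as a function of $N$ alone. Also, the vectors in our instances have long binary expansions, and the lower bounds concern exact solutions only.

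## References

1. Ben-Or, M., Goldwasser, S. and Wigderson, A. (1988), Completeness theorems for non-cryptographic fault-tolerant distributed computation, in *Proc. 20th ACM Symposium on Theory of Computing*, 1–10.
2. Burkard, R.E., Oettli, W. and Thach, P.T. (1991), Dual solutions methods for two discrete optimization problems in the space, preprint, Univ. of Graz, as cited in [14].
3. Carstensen, P.J. (1983), *The complexity of some problems in parametric linear and combinatorial programming*, Ph.D. thesis, Univ. of Michigan.
4. Carstensen, P.J. (1983), Complexity of some parametric integer and network programming problems, *Math. Programming* 26: 64–75.
5. Gomory, R.E. (1969), Some polyhedra related to combinatorial problems, *Linear Algebra Appl.* 2: 451–558.
6. Gusfield, D. (1980), *Sensitivity analysis for combinatorial optimization*, Ph.D. thesis, Univ. of California, Berkeley.
7. Hrubeš, P. and Yehudayoff, A. (2023), Shadows of Newton polytopes, *Israel J. Math.* 256: 311–343.
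8. Impagliazzo, R., Paturi, R. and Zane, F. (2001), Which problems have strongly exponential complexity?, *J. Comput. System Sci.* 63: 512–530.
9. Koiran, P., Portier, N., Tavenas, S. and Thomassé, S. (2015), A τ-conjecture for Newton polygons, *Found. Comput. Math.* 15: 185–197.
10. Mulmuley, K. and Shah, P. (2001), A lower bound for the shortest path problem, *J. Comput. System Sci.* 63: 253–267.
11. Nikolova, E., Kelner, J.A., Brand, M. and Mitzenmacher, M. (2006), Stochastic shortest paths via quasi-convex maximization, in *Algorithms – ESA 2006*, Lecture Notes in Comput. Sci. 4168, 552–563.
12. Onn, S. and Rothblum, U.G. (2004), Convex combinatorial optimization, *Discrete Comput. Geom.* 32: 549–566.
13. Pardalos, P.M. and Vavasis, S.A. (1991), Quadratic programming with one negative eigenvalue is NP-hard, *J. Global Optim.* 1: 15–22.
14. Penot, J.-P. (2001), Duality for anticonvex programs, *J. Global Optim.* 19: 163–182.
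15. Toom, A.L. (1963), The complexity of a scheme of functional elements realizing the multiplication of integers, *Soviet Math. Dokl.* 3: 714–716.
16. Ye, M. and Barg, A. (2017), Explicit constructions of high-rate MDS array codes with optimal repair bandwidth, *IEEE Trans. Inform. Theory* 63: 2001–2014.
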